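# Two Names per Crash: Optimal Name Mining and Relaxed Queues from Read-Write Registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how $n\ge 2$ deterministic asynchronous processes that may crash can draw distinct items from a common supply using read-write registers. In the Mining-Names problem of Chlebus and Kowalski, the supply is the set of positive integers, and few integers should stay unassigned in an infinite execution. We give a wait-free algorithm that leaves at most $2f$ integers unassigned when $f$ processes crash. It uses $n$ single-writer registers of unbounded size and $O(n^3\log n)$ local steps per name. The previous wait-free solution leaves up to $(n+2)(n-1)$ integers unassigned and uses infinitely many registers. Our algorithm settles both problems left open by that work.

We prove three matching lower bounds. For every $f<n$, every wait-free algorithm loses at least $2f$ integers in some execution with $f$ crashes. Every algorithm, wait-free or not, loses at least $2n-2$ integers in some execution. Every solution needs $n$ registers.

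The algorithm is a special case of a wait-free linearizable relaxed queue that never returns an item twice. A dequeue returns one of the $n$ oldest items, and may fail only if there are fewer than $n$ items. The number $n$ cannot be decreased here.

A finite supply of $J$ items gives the At-Most-Once problem. For $n\ge3$, $J\ge n^2$ and up to $n-1$ crashes, we show that its optimal loss lies between $\lceil 3n/2\rceil-2$ and $2n-3$. In particular, the known lower bound $n-1$ cannot be attained.

## 1 Introduction

The setting of this paper is an asynchronous system of $n\ge2$ deterministic processes, any of which may crash, that communicate through read-write registers. The processes keep drawing items from a common supply, and no item may be drawn twice. A crashed process cannot be told from a slow one, so an item it was about to draw is lost. With test-and-set objects this is the only loss, one item per crash. We determine how much more is lost with registers alone.

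In the *Mining-Names* problem of Chlebus and Kowalski [13], every process repeatedly commits to a new positive integer. An integer is *lost* in an infinite execution if no process commits to it. A solution must lose finitely many integers in every infinite execution. The *Repository* problem of [13] is similar: committing to $x$ means depositing a value in a dedicated register $R[x]$, where it stays forever.

A *$k$-relaxed queue* has a supply that grows over time. Its state is a sequence of items, and `Enqueue` appends an item. `Dequeue` removes and returns one of the first $k$ items. If there are fewer than $k$ items, it may instead return $\bot$ and leave the state unchanged. The case $k=1$ is the usual queue.

In the *At-Most-Once* problem of Kentros et al. [19], the supply is a finite set of $J$ jobs, and processes may halt. The *loss* of an algorithm is the largest number of jobs left unperformed in an execution in which at least one process does not crash. The number $J$ minus the loss is known as *effectiveness*.

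**Contributions of this paper.** We develop a wait-free linearizable $n$-relaxed queue from $n$ single-writer registers of unbounded size (Theorem 1). Registers cannot implement an $(n-1)$-relaxed queue, so this identifies the exact amount of relaxation that they require (Corollary 2).

Started with all the positive integers in the queue, the algorithm solves Mining-Names and loses at most $2f$ integers in an execution with $f$ crashes (Theorem 2). In particular, every integer is assigned if no process crashes. At every moment, at most $2n-2$ integers below the largest assigned one are unassigned. The same bounds hold for Repository.

Chlebus and Kowalski gave a non-blocking algorithm with loss $2n-2$, a wait-free algorithm with loss $(n+2)(n-1)$, and the lower bound $n-1$. They asked whether a wait-free repository can have loss $o(n^2)$, and whether names can be mined with finitely many registers. Both answers are yes.

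Our bounds on loss and on registers are exact. Every wait-free algorithm can be made to lose $2f$ integers with $f$ crashes, for each $f<n$ (Theorem 3). Giving up wait-freedom does not reduce the worst-case loss $2n-2$ (Theorem 4). Mining-Names cannot be solved with fewer than $n$ registers, or with finitely many registers of bounded size (Theorem 5).

For At-Most-Once, the published bounds on the optimal loss are $n-1$ from below [19] and $2n-2$ from above [18]. We raise the lower bound to $\lceil 3n/2\rceil-2$, for $n\ge3$ and $J\ge n^2$, and give an algorithm with loss at most $2n-3$ (Theorems 6 and 7). These bounds meet for $n=3$. We do not close the gap for larger $n$.

**Related work.** Renaming originates with Attiya et al. [3]. In long-lived renaming, processes borrow names from a fixed range and give them back. Attiya and Fouren [4] solved it in polynomial time with $2k-1$ names, for contention $k$, by having processes obtain names for one another. We adopt this kind of helping. In our problems names are consumed, so the range in use keeps moving, and the algorithm must also ensure that no name is passed over forever.

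Queues that relax the order of items were proposed by Afek et al. [2] and Henzinger et al. [16], among others. Shavit and Taubenfeld [20] studied their consensus numbers. If a dequeue must succeed on every nonempty queue, then a queue with one item solves consensus for two processes, so some freedom to return $\bot$ is necessary for our result. Castañeda et al. [12] implemented queues from registers by allowing concurrent dequeues to return the same item. We know of no earlier wait-free queue from registers with bounded reordering and no duplicates.

We use several established techniques. The auctions in our algorithm are instances of safe agreement [9]. Theorem 3 uses valency [14], and Theorem 5 uses the covering method of Burns and Lynch [10]. The last step of Theorem 4 follows the route from adaptive renaming to set agreement of Gafni et al. [15].

Lemma 1 is a form of the signed counting of executions by Attiya and Paz [5]. Divisibility of binomial coefficients by a prime underlies the known lower bound for renaming [11, 5, 6], which holds only when the number of processes is a prime power. Our bound for At-Most-Once has no such restriction, because the prime counts jobs and the adversary is free to choose it.

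## 2 Technical Preliminaries

We write $[m]=\{1,\ldots,m\}$, and number the processes $1,\ldots,n$. Registers are atomic and have unbounded size. The lower bounds allow multi-writer registers, and any number of them.

A step is a read, a write, or a *commit* to an integer. All selection algorithms are assumed to be *exclusive*: no integer is committed twice in an execution. A process is *poised* to perform its next step. By exclusiveness, processes that are simultaneously poised to commit have distinct integers, none of them committed before.

Processes that mine names never halt. Such a process is *correct* in an infinite execution if it takes infinitely many steps, and otherwise it *crashes*. The algorithm is *wait-free* if every correct process commits infinitely often.

In Theorems 3 and 4, a commit may also write to a register. These theorems therefore cover repositories in which a dedicated register counts as used when it receives its one depositing write, as in both algorithms of [13].

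**Snapshots.** A snapshot object [1] has one component per process. An *update* changes the caller's component, and a *scan* returns all the components. It has a wait-free linearizable implementation from single-writer registers with $O(n\log n)$ steps per operation [7]. The registers of each writer can be packed into one, so $n$ registers suffice. We treat updates and scans as atomic steps.

**Elections.** A *$d$-election* is a wait-free read-write protocol in which each participant has an input from a finite set and halts as a *winner* or a *loser*, with at most $d$ winners in any execution. Let $u=(u_i)_{i\in P}$ be an input vector on a nonempty set $P$ of processes, and let $u_Q$ be its restriction to $Q\subseteq P$. We call $u$ *decisive* if there is a winner whenever exactly the processes in $P$ participate, with inputs $u$, and all of them halt.

A *$T$-round run* on $P$ is a sequence of $T$ ordered partitions of $P$ into nonempty blocks. Process $i$ starts in state $(i,u_i)$. Its state after round $t$ consists of $i$ and the previous states of the processes in its own and earlier blocks of the $t$th partition. We use the following published fact.

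> **Fact** [8, 17]. For every wait-free read-write protocol with finitely many inputs, there are a number $T$ and a map from states to outputs with this property. For every $P$, every input vector $u$ on $P$, and every $T$-round run on $P$, the outputs assigned to the final states are those of some execution of the protocol in which exactly the processes in $P$ participate, with inputs $u$, and all halt.

**Lemma 1.** *For every $d$-election there is an integer-valued function $g$ on input vectors such that $g(\emptyset)=1$, $g$ vanishes on vectors with more than $d$ participants, and every decisive vector $u$ on a set $P$ satisfies*
$$\sum_{Q\subseteq P} g(u_Q)=0 . \tag{1}$$

**Proof:** Give an ordered partition of $P$ into $b$ blocks the sign $(-1)^{|P|-b}$, and give a run the product of the signs of its rounds. The empty set has one run, of sign $1$. The *weight* of a set of runs is the sum of their signs.

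Let $i\in P$, and consider a condition on the final states of $P\setminus\{i\}$. We claim that the runs on $P$ satisfying it have the same weight as the runs on $P\setminus\{i\}$ satisfying it.

Given a run on $P$, find the last round in which $\{i\}$ is not the last block, if there is one. If $i$ shares its block $B$ with other processes, replace $B$ by the two blocks $\{i\}$, $B\setminus\{i\}$. Otherwise merge $\{i\}$ with the next block. This operation is a sign-reversing involution. It preserves the states of the other processes in that round, and they do not see $i$ in later rounds. So these runs cancel. The remaining runs have $\{i\}$ last in every round. Deleting $i$ maps them bijectively to the runs on $P\setminus\{i\}$, preserving signs and the states of the other processes. This proves the claim.

Let $w(u_Q)$ be the weight of the runs on $Q$ in which all of $Q$ win. By the claim, it is also the weight of the runs on $P$ in which all of $Q$ win. We have $w(\emptyset)=1$, and $w(u_Q)=0$ if $|Q|>d$. By inclusion and exclusion, the runs on $P$ with no winner have weight $\sum_{Q\subseteq P}(-1)^{|Q|}w(u_Q)$. There are no such runs if $u$ is decisive. Take $g(u_Q)=(-1)^{|Q|}w(u_Q)$. ∎

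The next lemma is a known form of the impossibility of set agreement.

**Lemma 2.** *There is no $(n-1)$-election without inputs in which every nonempty subset of $[n]$ is decisive.*

**Proof:** Equation (1) and induction on $|P|$ give $g(P)=(-1)^{|P|}$ for all $P$. This contradicts $g([n])=0$. ∎

## 3 Unbounded Selection

We present a relaxed queue called Auction-Queue, and then use it to mine names. This section is valid for all $n\ge1$.

Every item is auctioned in rounds, and any process may advance any auction. Bids are placed on behalf of the oldest request that has no item. Auctions may end late, so a process may be awarded several items. Only the smallest of them is protected, and the others can be auctioned again. The protection lasts from one dequeue of the process to the next. This is what keeps a small name from being passed over forever.

**The algorithm.** The processes share one snapshot object. Each component has four fields:

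- `status`, which is `idle` (initially), `enq`, or `deq`;
- `ticket`, an integer that is initially $0$;
- `mark`, which is an item or (initially) `null`;
- `log`, a growing set of records.

A record is *posted* if it belongs to some log. Items are identified with pairs of positive integers and are ordered lexicographically. The records are $\mathit{item}(x,v)$, $\mathit{bid}(x,e,q)$, $\mathit{award}(x,e,q)$, $\mathit{cancel}(x,e)$, and $\mathit{taken}(x)$. Here $x$ is an item, $v$ is its value, $e\ge1$ is a round, and $q$ is a process. A pair $(x,e)$ is a *lot*.

The contents of the snapshot object determine the following notions.

- An item $x$ is *visible* if $\mathit{item}(x,v)$ is posted, and *taken* if $\mathit{taken}(x)$ is posted.
- The *round* of $x$ is the least $e$ such that $\mathit{cancel}(x,e)$ is not posted. The lot $(x,e)$ is then *current*.
- A process $q$ *holds* $x$ if $x$ is not taken and $\mathit{award}(x,e,q)$ is posted for the current lot $(x,e)$.
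- The smallest item held by $q$ is its *reserve*, except that a process with status `enq` has no reserve.
- An item is *open* if it is visible, not taken, not marked by any process, and not a reserve.
- A process is *hungry* if its status is `deq` and it holds no item. The *favorite* is the hungry process with the smallest ticket, with ties broken by process numbers.

The pseudocode is in Figure 1. The favorite exists in case (c3), because $p$ itself is hungry.

```
Enqueue(v)
  update: status ← enq
  scan; x ← (i+1, p), where i is the largest first coordinate
                      of a visible item, or 0 if there is none
  update: post item(x,v); status ← idle

Dequeue()
  scan
  update: ticket ← 1 + the largest ticket seen; status ← deq
  repeat
    V ← scan                          (all tests use V unless W is named)
    (a) if p holds an item then
          x ← the smallest item held by p;  e ← the round of x
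          update: mark ← x
          W ← scan
          if cancel(x,e) is not posted in W then         (p acquires x)
            update: post taken(x); mark ← null; status ← idle
            return x with its value
          update: mark ← null
    (b) else if no item is open then
          update: status ← idle
          return ⊥
    (c) else
          x ← the smallest open item;  e ← the round of x
                                                      (p selects (x,e))
          (c1) if an award for (x,e) is posted then
                 update: post cancel(x,e)
          (c2) else if a bid for (x,e) is posted then
                 q ← the least process named in such a bid
                 update: post award(x,e,q)
          (c3) else
                 q ← the favorite
                 update: mark ← x
                 W ← scan
                 update: mark ← null; post bid(x,e,q) if W has
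                         no bid for (x,e)
```

*Figure 1: Algorithm Auction-Queue for a process $p$. Each update is one atomic step.*

The first bid, the first award, and the first cancellation of a lot are posted in this order, all after the lot has become current. A lot is *doomed* once some process has performed a scan $V$ that leads it to case (c1) for this lot.

**Lemma 3.**

1. *All the awards for a lot name the same process.*
2. *If $x$ is acquired in round $e$, then no lot $(x,e')$ with $e'>e$ is ever selected. No item is acquired twice.*
3. *A process $q$ starts to hold $x$ exactly when the first award for some lot $(x,e)$ is posted and names $q$. The lot is not doomed at that moment. The process stops holding $x$ only when this lot is cancelled or $q$ itself posts $\mathit{taken}(x)$.*

**Proof:** (1) A process that posts a bid for $(x,e)$ performs its scan $W$ before the first such bid is posted. It marks $x$ from before this scan until it posts its own bid. So once a bid is posted and $x$ is unmarked, the set of bids for the lot is final. Every scan leading to (c2) sees this final set.

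(2) Suppose that $p$ acquires $x$ in round $e$ at a scan $W$. Up to this scan, the round of $x$ is at most $e$. After it, $x$ is always marked by $p$ or taken, and so is never open. Hence no later lot of $x$ is selected. It follows that any two acquisitions of $x$ are in the same round, and by (1) they are by the same process. But $p$ posts $\mathit{taken}(x)$ before its next operation and never holds $x$ again.

(3) When the first award for $(x,e)$ is posted, the lot is current and not doomed. The item has not been acquired in an earlier round, by (2). It has not been acquired in round $e$ or later, since these rounds had no awards. So the named process starts to hold $x$. No other event has this effect, because a lot has no records when it becomes current. Finally, by (1) and (2), an acquired item can be held only by the process that acquired it. ∎

A process is *secure* if it holds an item and the current lot of the smallest item it holds is not doomed.

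**Lemma 4.** *While the status of $q$ remains `deq`, once $q$ is secure it stays secure, and the smallest item it holds does not increase. In each dequeue, a process is hungry during at most one interval of time.*

**Proof:** The smallest item held by $q$ is its reserve. It is not open, so no scan dooms its lot. Only doomed lots are cancelled, and $q$ posts $\mathit{taken}$ only when it changes its status. So $q$ keeps this item for as long as it is the smallest. If $q$ starts to hold a smaller item, then the lot of that item is not doomed, by Lemma 3(3). For the same reason, a hungry process that starts to hold an item becomes secure, and so it is not hungry again in this dequeue. ∎

**Counting the skipped items.** An item is *present* if it does not exceed some visible item. An enqueue chooses an item larger than all the items visible at its scan. Therefore a present item that is not visible has already been chosen, and its process still has status `enq`.

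A dequeue is *active* from its first update until its last update. The exception is a dequeue that returns $\bot$, which ceases to be active at its last scan. A dequeue is *served* while it is active and its process is secure.

**Lemma 5.** *Consider the moment just before a scan $V$ by a process $p$ that holds no item. Let $s$ be the number of served dequeues, and let $z$ be the number of present items that are neither taken nor open. Then $z\le n-1+s\le 2n-2$.*

**Proof:** An item counted by $z$ is invisible, marked, or a reserve. At most $s$ of these items are reserves of processes with served dequeues. Charge each other item to a process by the first of these rules that applies.

- An invisible item is charged to the process that is enqueuing it.
- A marked item is charged to a process that marks it.
- A reserve with a doomed current lot is charged to a process that doomed the lot. That process has not yet posted the cancellation.
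- Any other reserve is charged to its holder. The holder is secure, so it has no active dequeue, and its status is not `enq`.

A process can be in only one of these four situations at a time, and each situation accounts for one item. Process $p$ is in none of them, so $z\le n-1+s$. Since $p$ is not secure, $s\le n-1$. ∎

Call an item *touched* once one of its lots has been selected. Every held or acquired item is touched. When an item is selected, all smaller items are present and none is open. Lemma 5 therefore gives the following property.

> **(W)** At every moment, each touched item has at most $2n-2$ smaller items that are not taken. Consequently, at most $2n-1$ items are touched and not taken.

**Lemma 6.** *A dequeue performs $O(n^2)$ iterations.*

**Proof:** Fix a finite execution and a dequeue by a process $p$.

*Iterations of type (a).* By Lemma 4, the dequeue has at most two maximal intervals in which $p$ has status `deq` and holds some item. Let $I$ be one of them, and consider a lot through which $p$ holds an item during $I$. The bid naming $p$ was decided at a scan at which $p$ was hungry, so this scan preceded $I$. Thus, when $I$ begins, the lot is current and its item is touched and not taken. By (W), there are at most $2n-1$ such lots. An iteration of type (a) either ends the dequeue or finds its lot cancelled. So there are at most $4n-2$ such iterations.

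*Iterations of type (c).* Their scans $V$ occur in the single interval $H$ in which $p$ is hungry. A dequeue that starts after $p$ has written its ticket gets a larger ticket. Each other process therefore has at most one dequeue that can be the favorite during $H$. Each of these is hungry during at most one interval. So $H$ splits into at most $2n-1$ maximal intervals with a constant favorite.

Let $I$ be such an interval, with favorite $q$, and consider the lots selected during $I$. Those that were also selected before $I$ are current lots of touched items that are not taken when $I$ begins. There are at most $2n-1$ of them.

For any other lot, all the bids posted by the end of $I$ name $q$. Since $q$ is hungry throughout $I$, Lemma 3(3) shows that the lot has no award by the end of $I$. It is then still current, and its item is not taken, by Lemma 3(2). By (W), there are at most $2n-1$ such lots as well.

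A process selects a given lot at most three times, since cases (c3), (c2), and (c1) leave the lot with a bid, an award, and a cancellation, respectively. So there are at most $3(2n-1)(4n-2)$ iterations of type (c). Finally, there is at most one iteration of type (b). ∎

**Theorem 1.** *Auction-Queue is a wait-free linearizable $n$-relaxed queue for $n$ processes. It uses $n$ single-writer registers of unbounded size and $O(n^3\log n)$ local steps per operation.*

**Proof:** The bounds follow from Lemma 6 and the snapshot implementation. To prove linearizability, we may extend a given finite execution until all its operations are complete. Number its items $1,2,\ldots$ in increasing order. Linearize the operations as follows.

- An enqueue takes effect when its item becomes present. Simultaneous enqueues are ordered by their items.
- A dequeue returning $\bot$ takes effect at its last scan.
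- A successful dequeue takes effect when it is first served or at its last scan $V$, whichever comes earlier.

Each point lies within its operation, and the items are enqueued in the order $1,2,\ldots$. By Lemma 4, every served dequeue is successful. Also by Lemma 4, at the point of a successful dequeue its process holds an item at least as large as the one it returns.

Consider a scan $V$ by a process that holds no item. Let $L$ be the number of successful dequeues linearized before this scan. Then $L$ is at least the number of taken items plus the number of served dequeues. By Lemma 5,
$$\text{at most } L+n-1 \text{ present items are not open.} \tag{2}$$
If the scan leads to $\bot$, then no item is open. By (2), the linearized queue has at most $n-1$ items, so this response is legal.

Now let the $j$th successful dequeue return $y$, and let its process hold $x\ge y$ at the linearization point. The item $x$ is visible, so $y$ has been enqueued. Moreover, $x$ was selected at an earlier scan, at which $L\le j-1$. All the items below $x$ were then present and not open, so (2) gives
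$$y\le x\le j+n-1 .$$
The same bound for the first $j-1$ successful dequeues shows that they removed $j-1$ members of $[j+n-1]$, which are distinct by Lemma 3(2). The item $y$ is one of the remaining $n$ members. So it is among the first $n$ items of the queue. ∎

**Mining names.** Algorithm Auction-Mining is Auction-Queue with the positive integers as items, all visible from the start. There are no enqueues, and every process calls `Dequeue` forever. A process that acquires $x$ commits to it before posting $\mathit{taken}(x)$. Lemmas 3–6 and property (W) apply unchanged, and case (b) never occurs.

**Theorem 2.** *Auction-Mining is a wait-free solution of Mining-Names that uses $n$ single-writer registers of unbounded size and $O(n^3\log n)$ local steps per name. An infinite execution with $f$ crashes loses at most $2f$ integers. At every moment, at most $2n-2$ integers below the largest committed one are uncommitted.*

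**Proof:** Exclusiveness and the step bound follow from Lemmas 3 and 6. Every taken item has been committed, so the last assertion follows from (W). It remains to show that at most $2f$ items are never taken. We start with two observations.

First, a correct process cannot hold an item $y$ forever. Otherwise it would acquire infinitely many distinct items not exceeding $y$.

Second, only finitely many lots are awarded to a process that crashes. If it is hungry from some moment on, then no new lot is awarded to it after that moment. Otherwise, by Lemma 4, it is hungry at only finitely many moments, so only finitely many bids name it.

We claim that every item goes through finitely many rounds. Suppose that $x$ is the smallest item that does not. After some moment, the set of records concerning smaller items no longer changes. By the first observation, no correct process then holds an item smaller than $x$. Every lot of $x$ is awarded and later cancelled. By the second observation, some lot of $x$ is first awarded after this moment, to a correct process. From then on, $x$ is the reserve of that process for as long as the lot is current. So the lot is never doomed and never cancelled, which is a contradiction.

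Now let $x$ be an item that is never taken and is not the final mark of a crashed process. By the claim, the records concerning items up to $x$ eventually stop changing, and then no correct process holds $x$. Each process selects each of the finitely many lots of $x$ at most three times. So $x$ is marked only finitely often, and is eventually unmarked forever.

Whether $x$ is a reserve, and whose, depends only on the records concerning items up to $x$. Hence $x$ is eventually open forever or eventually the permanent reserve of a crashed process. In the former case, no larger item is selected from some moment on. This is impossible, because a correct process acquires infinitely many items.

Thus every item that is never taken is the final mark or the permanent reserve of a crashed process. There are at most $2f$ such items. ∎

**Corollary 1.** *Suppose that every process that does not crash keeps receiving values to deposit. There is a wait-free repository with $n$ auxiliary registers that leaves at most $2f$ dedicated registers unused in an infinite execution with $f$ crashes.*

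**Proof:** To deposit $v$, run one dequeue of Auction-Mining and write $v$ to $R[x]$ as the commit step. Each dedicated register is written at most once, and Theorem 2 bounds the number of those never written. ∎

## 4 Lower Bounds for Unbounded Selection

Throughout this section, $n\ge2$.

**A lower bound for each number of crashes.** Stopping a process just before a commit makes one integer unavailable. In a wait-free algorithm, a process can instead be stopped just before a read that decides between two integers, and then both are unavailable.

**Theorem 3.** *For every wait-free algorithm for Mining-Names and every $f<n$, there is an infinite execution with exactly $f$ crashes that loses at least $2f$ integers.*

**Proof:** A *$P$-extension* of a finite execution consists of further steps by processes in $P$ only. We write $E\alpha$ for an execution $E$ followed by steps of the processes listed in $\alpha$.

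*Claim.* Let $C$ be a finite execution, let $|P|\ge2$, and let $p\in P$. There are a finite $P$-extension $C'$ of $C$ and two integers such that

- each of them is committed in some $P$-extension of $C$, and
- neither is committed in $C'$ or in any $(P\setminus\{p\})$-extension of $C'$.

Apply the claim $f$ times, starting from $P=[n]$ and removing $p$ from $P$ each time. The first property shows that each new pair is disjoint from the earlier pairs. Running the remaining processes in turn forever gives the required execution.

To prove the claim, let $D$ be a finite $P$-extension of $C$. Let $\mathrm{val}_j(D)$ be the set of integers that occur as the $j$th commit of $p$ after $C$ in $P$-extensions of $D$. This set is nonempty, by wait-freedom.

If $\mathrm{val}_1(C)$ and $\mathrm{val}_2(C)$ are both singletons, take their two elements and $C'=C$. Whatever the others do, $p$ would commit to both if it ran afterwards, so the others never do.

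Otherwise, fix $j\in\{1,2\}$ with $|\mathrm{val}_j(C)|\ge2$ and omit the subscript. There is a $P$-extension $D$ with $|\mathrm{val}(D)|\ge2$ such that $\mathrm{val}(D\alpha p)$ is a singleton for every finite schedule $\alpha$ of $P\setminus\{p\}$. If there were none, we could make $p$ take infinitely many steps without its $j$th commit.

The union of these singletons is $\mathrm{val}(D)$, so they are not all equal. Hence there are $E=D\alpha$ and $q\in P\setminus\{p\}$ with
$$\mathrm{val}(Ep)=\{a\},\qquad \mathrm{val}(Eqp)=\{b\},\qquad a\ne b .$$
Since $\mathrm{val}(Epq)=\{a\}$, the next steps of $p$ and $q$ after $E$ do not commute. So they access the same register, and at least one is a write. If $p$ writes, then $Ep$ and $Eqp$ end with the same memory and the same state of $p$. Running $p$ alone then gives $a=b$, a contradiction. So $p$ reads and $q$ writes.

Take $C'=Eq$. Any schedule of $P\setminus\{p\}$ produces the same steps after $Eq$, $Epq$, and $Eqp$. If $p$ then runs alone, it commits to $a$ in the second case and to $b$ in the third. By exclusiveness, neither integer has been committed before. ∎

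**A lower bound without wait-freedom.** The preceding argument fails if a process may starve. We now use only the bound on the loss. If every process stops before committing to a member of a large enough set, then this bound forces all the processes to stop.

**Theorem 4.** *Every algorithm for Mining-Names has an infinite execution that loses at least $2n-2$ integers.*

**Proof:** Suppose that an algorithm $A$ loses at most $2n-3$ integers in every infinite execution. A process running alone then eventually becomes poised to commit. Running the processes one at a time, we reach a configuration $C$ in which each process $i$ is poised to commit to some $a_i$. Call an integer *fresh* if it has not been committed and differs from all the $a_i$.

For a finite set $Z$ of fresh integers, let $A_Z$ be the protocol that runs $A$ from $C$ and stops a process as soon as it is poised to commit to a member of $Z$.

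If $|Z|\ge n+|P|-2$, then every execution of $A_Z$ by processes in $P$ is finite. Indeed, an infinite one would lose $Z$ and all the $a_i$ with $i\notin P$. These are at least $(n+|P|-2)+(n-|P|)=2n-2$ integers. By König's lemma, there are then only finitely many such executions.

We define sets $Z_1\subset\cdots\subset Z_n$ with $|Z_j|=n+j-2$. Let $Z_1$ consist of any $n-1$ fresh integers. Given $Z_j$, only finitely many integers become the subject of a poised commit in executions of $A_{Z_j}$ by at most $j$ processes. Obtain $Z_{j+1}$ by adding a fresh integer larger than all of these and all the members of $Z_j$.

The protocol $A_{Z_n}$ is wait-free. Let a process win if it stops at a member of $Z_1$. Processes stop at distinct integers, so this is an $(n-1)$-election.

Let $|P|=j\ge1$. By construction, the executions of $A_{Z_n}$ by $P$ are the same as those of $A_{Z_j}$. When all $j$ processes have stopped, they occupy $j$ distinct members of $Z_j$. Only $j-1$ members of $Z_j$ lie outside $Z_1$, so there is a winner. Thus every nonempty set is decisive, which contradicts Lemma 2. ∎

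Theorem 4 shows that the loss of the non-blocking algorithm of [13] is also exactly optimal in the worst case.

**A lower bound on registers.** Here commits are local steps, as in the definition of Mining-Names.

**Theorem 5.** *Every solution of Mining-Names uses at least $n$ registers. If it uses finitely many, then one of them takes infinitely many values.*

**Proof:** A process running alone from any reachable configuration commits to all but finitely many integers. So any two such runs commit to a common integer.

A process *covers* a register if it is poised to write to it. Suppose that processes $1,\ldots,k$, where $0\le k<n$, cover a set $R$ of registers, and let $\beta$ consist of their $k$ writes. Then process $k+1$, running alone, eventually covers a register outside $R$. To see this, compare its run with the run of another process alone after $\beta$, and let $x$ be committed in both. If process $k+1$ writes only in $R$, run it until it commits to $x$, then perform $\beta$, and then run the other process. The writes in $\beta$ erase all traces of the first run, so $x$ is committed twice.

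Assume that there are finitely many registers. We show by induction on $k\le n$ that, from any reachable configuration, processes $1,\ldots,k$ can by themselves come to cover $k$ distinct registers. The case $k=0$ is trivial.

Given the statement for $k<n$, repeatedly reach a covering and perform its writes. Some set $R$ is covered twice. At the first of these two coverings, insert a run of process $k+1$ until it covers a register outside $R$. The writes that follow hide this run from processes $1,\ldots,k$, so they reach the second covering as before. Now $k+1$ distinct registers are covered. The case $k=n$ proves the first assertion.

Suppose finally that the shared memory has finitely many possible contents. Some content recurs infinitely often while process $1$ runs alone. Let $x$ be committed both in this run and in the run of process $2$ alone from this content. Start process $2$ at an occurrence of the content after process $1$ has committed to $x$. Then $x$ is committed twice. ∎

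**The threshold for relaxed queues.**

**Corollary 2.** *A $k$-relaxed queue for $n$ processes has a wait-free linearizable implementation from read-write registers if and only if $k\ge n$.*

**Proof:** An $n$-relaxed queue is also $k$-relaxed for $k\ge n$, so Theorem 1 gives one direction. If $k<n$, start with $k$ items in the queue. Let each process dequeue once and win if it gets an item. There are at most $n-1$ winners, and the first linearized dequeue succeeds. This contradicts Lemma 2. ∎

We have not determined the optimal number of local steps for a queue with relaxation $n$, or for mining names with loss $2f$.

## 5 Bounded Selection

We turn to At-Most-Once, in which committing to $x\in[J]$ means performing job $x$. A process that halts or takes infinitely many steps does not count as crashed.

**An algorithm.** A finite supply has two ends, as exploited for two processes in [19]. In algorithm Two-Ends, one process works from the top and the others mine names from the bottom.

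Process $n$ owns a register $r$, initially $J+1$. For $y=J,J-1,\ldots,1$, it writes $y$ to $r$ and reads the *claims* of the other processes. If all the claims are smaller than $y$, it performs job $y$, and otherwise it halts. It also halts after job $1$.

Processes $1,\ldots,n-1$ run Auction-Mining for $n-1$ processes. On acquiring $x$, a process adds $x$ to its claims and reads $r$. If $x<r$, it performs job $x$, posts $\mathit{taken}(x)$, and continues. Otherwise it halts.

**Theorem 6.** *For $n\ge2$ and every $J$, algorithm Two-Ends solves At-Most-Once wait-free with loss at most $2n-3$.*

**Proof:** If a mining process performs job $x$, then it claimed $x$ before process $n$ could write $x$ to $r$. So process $n$ does not perform $x$. Together with Theorem 2, this gives exclusiveness and termination.

When some process halts, either all the jobs have been performed or some claim $x$ is at least the current value of $r$. In the latter case, all the jobs above $x$ have been performed by process $n$. By (W) for $n-1$ processes, at most $2n-4$ integers below $x$ are not taken, and every taken job has been performed. Counting $x$ itself, at most $2n-3$ jobs remain. ∎

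**A lower bound.** The proof of Theorem 4 picks integers beyond the reach of all shorter executions, and a finite supply may have none. Instead, we vary how many jobs each process draws and count executions modulo a prime.

**Lemma 7.** *Let $d\ge1$ and $n\ge 2d+1$. Let $q$ be a prime with $d\,\bigl\lceil \frac{2q-1}{2d+1}\bigr\rceil<q$, and let $J\ge n+q+d-1$. Then every algorithm for At-Most-Once has loss at least $n+d-1$.*

**Proof:** Suppose that the loss is at most $n+d-2$, which is less than $J$. Running the processes one at a time, we reach a configuration $C$ in which no job has been performed and each process $i$ is poised to perform a job $a_i$. Choose a set $Z$ of $q+d-1$ other jobs, and a subset $X\subseteq Z$ of $d$ jobs.

*An election.* Process $i$ with input $c_i\in[q]$ runs the algorithm from $C$. It stops when it has performed $c_i-1$ jobs in $Z$ and is poised to perform one more. It wins if one of these $c_i$ jobs lies in $X$. All these jobs are distinct across processes, so there are at most $d$ winners.

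Consider inputs on a set $P$ with $\sum_{i\in P}c_i=q$. In an execution by $P$, at most $q-|P|$ jobs in $Z$ are performed, and no $a_i$ with $i\notin P$ is performed. The number of unperformed jobs is therefore at least
$$(q+d-1)-(q-|P|)+(n-|P|)=n+d-1 .$$
This exceeds the loss. So no participant can halt in the original algorithm, or run forever, before it reaches its stopping point.

By König's lemma, one number $B$ bounds the lengths of all the executions with such inputs. To make the protocol wait-free on all inputs, let a process lose if the original algorithm halts or if the process exceeds $B$ steps. The result is a $d$-election. Every input vector with sum $q$ is decisive, because its participants account for $q$ distinct jobs in $Z$, while $|Z\setminus X|=q-1$.

*A count modulo $q$.* Let $g$ be given by Lemma 1. Partition a set $G$ of $2q-1$ points as evenly as possible into parts $G_1,\ldots,G_{2d+1}$, and put $G_Q=\bigcup_{i\in Q}G_i$. By the assumption on $q$, we have $|G_Q|\le q-1$ whenever $|Q|\le d$.

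For $S\subseteq G$ with $|S|\le q$, let $c(S)$ be the input vector in which process $i$ participates if $S$ meets $G_i$, and has input $|S\cap G_i|$. Sum equation (1) for the vectors $c(S)$ over all the sets $S$ of size $q$. Grouping the terms by $Q$ and $R=S\cap G_Q$ gives
$$0=\sum_{|Q|\le d}\ \sum_{R} \binom{2q-1-|G_Q|}{q-|R|}\, g(c(R)) , \tag{3}$$
where $R$ ranges over the subsets of $G_Q$ that meet every $G_i$ with $i\in Q$.

Modulo $q$, the binomial coefficient in (3) is the coefficient of $z^{q-|R|}$ in
$$(1+z^q)(1+z)^{q-1-|G_Q|} .$$
If $Q\ne\emptyset$, then $1\le|R|\le|G_Q|$. So $q-1-|G_Q|<q-|R|<q$, and the coefficient is $0$. If $Q=\emptyset$, the coefficient is $1$, and $g(\emptyset)=1$. Thus (3) says that $0\equiv1\pmod q$, which is a contradiction. ∎

**Theorem 7.** *For $n\ge3$ and $J\ge n^2$, every deterministic read-write algorithm for At-Most-Once has loss at least $\lceil 3n/2\rceil-2$.*

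**Proof:** Let $d=\lfloor (n-1)/2\rfloor$, so that $n+d-1=\lceil 3n/2\rceil-2$. By Bertrand's postulate, there is a prime $q$ with $2d^2<q\le4d^2$. Since $q>d(2d-1)$, we have
$$d\Bigl\lceil\frac{2q-1}{2d+1}\Bigr\rceil\le \frac{d(2q+2d-1)}{2d+1}<q .$$
Also $n+q+d-1\le n+(n-1)^2+d-1\le n^2$. So Lemma 7 applies. ∎

Lemma 7 is exact for an infinite family of small supplies.

**Corollary 3.** *If $n=2q-1$ for a prime $q$, and $J=2n$, then the optimal loss for At-Most-Once is exactly $\lceil 3n/2\rceil-2$.*

**Proof:** The stated value equals $n+q-2$. Lemma 7 with $d=q-1$ gives the lower bound.

For the upper bound, process $i$ first performs job $i$. After each job, it increments its counter in a snapshot object and scans. It halts if the counters sum to at least $q+1$. Otherwise it enters a one-time wait-free $(2q-1)$-renaming algorithm for at most $q$ participants, such as the one in [13], with the pair of its number and its counter as the original name. On receiving a name $x$, it performs job $n+x$.

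Each entry into the renaming algorithm follows a different one of the first $q$ increments, so there are at most $q$ entries. When a process halts, at most $2n-(q+1)=n+q-2$ jobs remain. ∎

Theorems 6 and 7 show that the optimal loss for three processes and at least nine jobs is $3$. For $n\ge4$ and large $J$, its exact value between $\lceil 3n/2\rceil-2$ and $2n-3$ remains open.
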